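\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Universal Stability of Generative Drifting and Its Limits:\\
The Cauchy--Linnik Kernel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
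\maketitle

\begin{abstract}
Drifting trains a one-step generator by reducing a kernel mean-shift field between the data and the model. For Gaussian and Mat\'ern kernels, Lee and Chun bounded the error of the smoothed densities in terms of this field, with a tail term and with constants that depend on the measures. We study how far such bounds can be improved when the kernel may be chosen freely. For the Cauchy kernel on the line, we prove an exact formula for the relative entropy of the smoothed densities in terms of the two mean shifts at one bandwidth. It yields an inequality of logarithmic Sobolev type with one sharp constant for all probability measures. In $\R^d$, the squared uniform norm of the product Cauchy field bounds this relative entropy for all measures with a finite mean, and the best constant has order $\log d$. Linnik kernels give universal bounds together with polynomial amplification of high frequencies. Two lower bounds apply to general kernels. If the kernel has a finite first moment, all the mass can escape while the field and its derivatives tend to zero uniformly on $\R^d$, so no universal bound exists. If the integrated field controls the error linearly, even only for measures in a small ball, then the amplification is exponential. For the entropy inequality, the Cauchy kernel attains the smallest possible exponential rate.
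\end{abstract}

\section{Introduction}

\subsection{Generative drifting}

In the drifting method of Deng et al.~\cite{deng}, the samples of a generator are displaced during training by a vector field that compares the model law $q$ with the target law $p$. Let $\kappa$ be a positive probability density on $\R^d$. For a probability measure $r$, put
\begin{equation}\label{eq:def}
u_r(x):=\int\kappa(x-y)\,r(dy),\qquad
w_r(x):=\int(y-x)\kappa(x-y)\,r(dy),\qquad
b_r:=\frac{w_r}{u_r}.
\end{equation}
The drifting field is the difference of the two mean shifts,
\[
V_{p,q}:=b_p-b_q .
\]
It also has a meaning in estimation. If $Y\sim r$ is observed through $X=Y+Z$, with independent noise $Z\sim\kappa$, then $u_r$ is the density of $X$ and $x+b_r(x)=\E[Y\mid X=x]$. Thus $\int u_p\norm{V_{p,q}}^2$ is the excess squared error of a denoiser that uses the prior $q$ when the true prior is $p$.

\subsection{Problem formulation and main results}

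Lee and Chun~\cite{lc} proved that $V_{p,q}\equiv0$ forces $p=q$ for Gaussian and Mat\'ern kernels and their blockwise products. They treat stability in two stages. The first stage bounds $\norm{u_p-u_q}_{L^1}$ by the field. Their estimate \cite[Theorem~4.5]{lc} involves a box, its diameter, the extreme values of $u_q$ on it, and the smoothed mass outside it. Their qualitative result \cite[Theorem~4.10]{lc} assumes tightness. The second stage is deconvolution, which amplifies frequency $\xi$ by $1/|\widehat\kappa(\xi)|$. In their bounds, the Gaussian kernel uses field values and has exponential amplification, while Mat\'ern kernels use a derivative of the field and have polynomial amplification.

We ask which of these features belong to the kernels of \cite{lc} and which belong to the field itself. Call a first-stage bound \emph{universal} if it has no tail term and its constants do not depend on $p$ or $q$.
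\begin{enumerate}[label=(Q\arabic*)]
\item \emph{Universality.} Does any kernel admit a universal bound?
\item \emph{Tails.} Can a Gaussian, Mat\'ern or other light-tailed kernel admit one, if the field and its derivatives are known on the whole space?
\item \emph{Amplification.} How small can the amplification be when field values control the first stage linearly?
\end{enumerate}

For (Q1), the answer is yes. The Cauchy kernel of bandwidth $\tau$ on $\R$ satisfies an exact identity (Theorem~\ref{thm:identity}), which gives, for all probability measures $p,q$,
\begin{equation}\label{eq:intro1}
\KL(u_p\|u_q)\le\frac1{2\tau^2}\int u_p\,V_{p,q}^2 .
\end{equation}
The product Cauchy kernel on $\R^d$ satisfies
\begin{equation}\label{eq:intro2}
\KL(u_p\|u_q)\le\frac{1+\log d}{2\tau^2}\,\sup_{x\in\R^d}\norm{V_{p,q}(x)}^2
\end{equation}
whenever $p$ and $q$ have finite means (Theorem~\ref{thm:product}). The order $\log d$ is optimal (Proposition~\ref{prop:logd}). Linnik kernels have polynomial amplification and obey two universal bounds: a linear one that uses one derivative, and a H\"older one that uses none (Theorem~\ref{thm:linnik}). The H\"older exponent is optimal (Proposition~\ref{prop:holder}).

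For (Q2), the answer is no for every kernel with a finite first moment (Theorem~\ref{thm:escape}). This threshold is sharp, since the kernels above have finite moments of every order below one.

For (Q3), inequality \eqref{eq:intro1} for any kernel forces $|\widehat\kappa(\xi)|\le e^{-(\tau-o(1))\norm\xi}$, and so does its $L^1$ analogue, in every dimension (Theorem~\ref{thm:amplification}). Hence the Gaussian amplification $e^{c\norm\xi^2}$ can be lowered to $e^{c\norm\xi}$ for these inequalities, and no further.

\subsection{Related work}

The Gaussian drifting field is a multiple of a difference of scores \cite{cao,lai}. For that kernel, an estimate of the form \eqref{eq:intro1} is a logarithmic Sobolev inequality for $u_q$, tested on smoothed densities. It has no universal constant, because scores are nearly blind to the weights of separated modes \cite{khr,wk}. Known remedies mix in an auxiliary density \cite{zhang} or use a range of noise levels \cite{dennehy}.

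Besides \cite{lc}, quantitative results on drifting include the certificates of Andersson and Mol\'en~\cite{am}. These bound total variation from finitely many probes for densities near a given finite-dimensional span, with a constant depending on the basis and the probes. St\'ephanovitch and Aamari~\cite{sa} proved slow convergence of the Gaussian and Laplace flows at a fixed bandwidth, and local exponential convergence after averaging over bandwidths. Other works change the normalization \cite{franz} or the displacement \cite{esteban}.

In information theory, Verd\'u~\cite{verdu} expressed relative entropy as an integral of the excess Gaussian denoising error over noise levels. Jiao et al.~\cite{jvw} extended this to L\'evy channels with Bregman losses. Liu and Zadik~\cite{lz} used the harmonicity of the Cauchy density to prove an information--estimation inequality for Cauchy noise. Our Lemma~\ref{lem:conjugate} is a variant of the classical $L^2$ identity for normalized Cauchy transforms, which goes back to Clark~\cite{clark}. The two-stage formulation, the use of a companion potential, and the device of sending a mixture component to infinity come from \cite{lc}.

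The bounds below concern the original field at a single bandwidth, and they place no condition on the shape of the measures.

\section{Notation and preliminary facts}

A \emph{kernel} is a continuous probability density $\kappa:\R^d\to(0,\infty)$ such that $(1+\norm z)\kappa(z)$ is bounded. Then \eqref{eq:def} is defined everywhere. We also use $u_r$ and $w_r$ for finite signed measures $r$, and we identify a density with its measure. The kernels of \cite{lc} are of this type after normalization.

We write $\PP(\R^d)$ for the Borel probability measures and $\PP_1(\R^d)$ for those with a finite first moment. The norm $\norm\cdot$ is Euclidean. We abbreviate $V=V_{p,q}$, with coordinates $V_j$, and put $\norm V_\infty=\sup_x\norm{V(x)}$. Further, $\widehat r(\xi)=\int e^{-i\langle y,\xi\rangle}r(dy)$ and $\KL(f\|g)=\int f\log(f/g)$. The letters $c,C$ denote positive constants that may change from line to line. The Cauchy density of scale $t$ is
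\[
k_t(z):=\frac{t}{\pi(z^2+t^2)},\qquad \widehat{k_t}(\xi)=e^{-t|\xi|}.
\]
We need the following classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item For a finite real measure $r$ on $\R$, the Cauchy transform
$G_r(\zeta):=\pi^{-1}\int(y-\zeta)^{-1}r(dy)$
is holomorphic in $\{\im\zeta>0\}$. It satisfies $\im G_r(x+it)=k_t*r(x)$ and $G_{k_t*r}(\zeta)=G_r(\zeta+it)$, and $-i\pi t\,G_r(it)\to r(\R)$ as $t\to\infty$. If $G_r$ extends continuously to $\R$, then $r(dx)=\im G_r(x)\,dx$.
\item If $S$ is holomorphic in $\{\im\zeta>0\}$, $\im S\ge0$, and $tS(it)$ stays bounded as $t\to\infty$, then $S=G_\nu$ for a finite positive measure $\nu$. For (F1) and (F2), see \cite[Chapter~3]{akhiezer}.
\item Relative entropy obeys the chain rule and Pinsker's inequality $\norm{f-g}_{L^1}^2\le2\KL(f\|g)$. If $g$ is a product density, then $\KL(f\|g)$ is at most the sum over $j$ of the conditional relative entropies of $x_j$ given all other coordinates \cite[Chapter~4]{blm}.
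\end{enumerate}

\section{Universal stability}

This section answers (Q1). Section~\ref{sec:line} proves the identity on the line, and Section~\ref{sec:product} passes to product kernels. Section~\ref{sec:linnik} treats the Linnik kernels, and Section~\ref{sec:two} adds the deconvolution stage.

\subsection{An entropy identity for the Cauchy kernel}\label{sec:line}

For $\kappa=k_\tau$, the numerator and the denominator of the mean shift are the two parts of one holomorphic function:
\begin{equation}\label{eq:G}
G_r(x+i\tau)=\frac{w_r(x)}\tau+iu_r(x)=u_r(x)\Bigl(\frac{b_r(x)}\tau+i\Bigr).
\end{equation}
The mean shift therefore records the argument of $G_r$. The next lemma compares a change of the argument with the change of the imaginary part.

\begin{lemma}[Quadratic identity for Cauchy transforms]\label{lem:conjugate}
Let $m$ be a positive continuous probability density on $\R$, and let $\sigma$ be a bounded continuous real function with $\int\sigma m=0$. Suppose that $G_m$ and $G_{\sigma m}$ extend continuously to $\R$. Then $Z:=G_{\sigma m}-\sigma G_m$ is real on $\R$, and
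\begin{equation}\label{eq:conjugate}
\im\frac{G_{\sigma m}^2}{G_m}=\sigma^2m-\frac{Z^2m}{|G_m|^2}\quad\text{on }\R,
\qquad
\int\sigma^2m=\int\frac{Z^2m}{|G_m|^2}.
\end{equation}
\end{lemma}

\begin{proof}
On $\R$ we have $\im G_m=m$ and $\im G_{\sigma m}=\sigma m$, so $Z$ is real. Put $\Phi=G_{\sigma m}^2/G_m$. On $\R$ it equals $\sigma^2G_m+2\sigma Z+Z^2/G_m$, which gives the first identity.

Fix $\zeta$ in the upper half-plane and put $\lambda=G_{\sigma m}(\zeta)/G_m(\zeta)$. Expanding the square shows that
\[
G_{\sigma^2m}(\zeta)-\Phi(\zeta)=\frac1\pi\int\frac{|\sigma(y)-\lambda|^2}{y-\zeta}\,m(y)\,dy .
\]
Hence the holomorphic function $G_{\sigma^2m}-\Phi$ has nonnegative imaginary part. By (F1), $-i\pi t\,\Phi(it)\to(\int\sigma m)^2=0$. By (F2), $\Phi$ is therefore the Cauchy transform of a finite real measure, whose total mass is zero. Since $\Phi$ extends continuously to $\R$, this measure has density $\im\Phi$. Integrating the first identity gives the second.
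\end{proof}

We now integrate this identity along the segment from $q$ to $p$. For real $a,b$, define
\begin{equation}\label{eq:D}
D(a,b):=\int_b^a\frac{a-v}{1+v^2}\,dv
=a(\arctan a-\arctan b)-\frac12\log\frac{1+a^2}{1+b^2}.
\end{equation}
The integral form shows that $0\le D(a,b)\le\frac12(a-b)^2$.

\begin{theorem}[Entropy identity at one bandwidth]\label{thm:identity}
Let $\kappa=k_\tau$. For all $p,q\in\PP(\R)$,
\begin{equation}\label{eq:identity}
\KL(u_p\|u_q)=\int u_p\,D\Bigl(\frac{b_p}\tau,\frac{b_q}\tau\Bigr)
\le\frac1{2\tau^2}\int u_pV_{p,q}^2 ,
\end{equation}
where all terms take values in $[0,\infty]$.
\end{theorem}

\begin{proof}
For $s\in[0,1]$, put $r_s=(1-s)q+sp$, $u_s=u_{r_s}$ and $g_s(x)=G_{r_s}(x+i\tau)$. For $0<s<1$, Lemma~\ref{lem:conjugate} applies with $m=u_s$ and $\sigma=(u_p-u_q)/u_s$. It gives a function $E_s\ge0$ with
\begin{equation}\label{eq:Es}
\im\frac{(g_1-g_0)^2}{g_s}=\frac{(u_p-u_q)^2}{u_s}-E_s,
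\qquad \int E_s=\int\frac{(u_p-u_q)^2}{u_s}.
\end{equation}
Use the principal logarithm on the upper half-plane. At each $x$, Taylor's formula gives
\begin{align*}
\int_0^1(1-s)\frac{(g_1-g_0)^2}{g_s}\,ds&=g_1(\log g_1-\log g_0)-g_1+g_0=:F,\\
\int_0^1(1-s)\frac{(u_p-u_q)^2}{u_s}\,ds&=u_p\log\frac{u_p}{u_q}-u_p+u_q=:f.
\end{align*}
Put $a=b_p/\tau$ and $b=b_q/\tau$. By \eqref{eq:G}, $g_1=u_p(a+i)$ and $g_0=u_q(b+i)$. Since $\arg(a+i)=\pi/2-\arctan a$,
\[
\im F=f+u_p\Bigl[\frac12\log\frac{1+a^2}{1+b^2}+a(\arctan b-\arctan a)\Bigr]=f-u_pD(a,b).
\]
Comparison with \eqref{eq:Es} yields $u_pD(a,b)=\int_0^1(1-s)E_s\,ds$. Tonelli's theorem and the second part of \eqref{eq:Es} now give $\int u_pD(a,b)=\int f=\KL(u_p\|u_q)$.
\end{proof}

\subsection{Stability for the product Cauchy kernel}\label{sec:product}

Let $\kappa(z)=\prod_{j=1}^dk(z_j)$ for a kernel $k$ on $\R$. For $S\subseteq\{1,\dots,d\}$, let $r^S$ be the marginal of $r$ on the coordinates in $S$. Let $V^S$ be the field of $(p^S,q^S)$ for the product kernel on $\R^S$, and put $u_{r^\varnothing}=1$.

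Given $j\in S$ and $x'\in\R^{S\setminus\{j\}}$, let $r_{x'}\in\PP(\R)$ be the law of $y_j$ under the probability measure proportional to $\prod_{i\in S\setminus\{j\}}k(x_i'-y_i)\,r(dy)$. Directly from \eqref{eq:def},
\begin{equation}\label{eq:fiber}
u_{r^S}(x',x_j)=u_{r^{S\setminus\{j\}}}(x')\,u_{r_{x'}}(x_j),
\qquad
V^S_j(x',x_j)=V_{p_{x'},q_{x'}}(x_j).
\end{equation}
One-dimensional bounds thus apply to all conditional densities. To use the chain rule, we must also control the marginal fields $V^S$. For a heavy-tailed factor this is possible, because a very distant observation carries almost no information about its coordinate.

\begin{lemma}[Marginal fields]\label{lem:marginal}
Suppose that $k\in C^1(\R)$, that $k'$ and $(zk)'$ are bounded, and that $z^2k(z)$ has a finite positive limit as $|z|\to\infty$. If $p,q\in\PP_1(\R^d)$ and $j\in S$, then
\[
\norm{V^S}_\infty\le\norm V_\infty,\qquad
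\norm{V_j^S}_\infty\le\norm{V_j}_\infty,\qquad
\norm{\partial_jV_j^S}_\infty\le\norm{\partial_jV_j}_\infty .
\]
\end{lemma}

\begin{proof}
By induction it suffices to take $S=\{1,\dots,d-1\}$. For $s\ge1$, put $\lambda_s(t)=k(s-t)/k(s)$. For each $t$ we have $\lambda_s(t)\to1$ as $s\to\infty$. Since $k$ is comparable to $(1+z^2)^{-1}$, we also have $\lambda_s(t)\le C$ for $t\le s/2$. Let
\[
e(s):=\int_{\{y_d>s/2\}}\lambda_s(y_d)\,(p+q)(dy).
\]
Tonelli's theorem gives
\[
\int_1^\infty e(s)\,\frac{ds}s
\le C\int_{\{y_d>1/2\}}\int_1^{2y_d}s\,k(s-y_d)\,ds\,(p+q)(dy)
\le 2C\int|y_d|\,(p+q)(dy)<\infty .
\]
Hence $e(s_n)\to0$ along some sequence $s_n\to\infty$. With dominated convergence on $\{y_d\le s_n/2\}$, this shows that $\lambda_{s_n}(y_d)\to1$ in $L^1(p+q)$. For $r=p,q$ and every $x'\in\R^{d-1}$, it follows that
\[
\frac{u_r(x',s_n)}{k(s_n)}\longrightarrow u_{r^S}(x')>0,
\qquad
\frac{w_{r,j}(x',s_n)}{k(s_n)}\longrightarrow w_{r^S,j}(x'),
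\]
because the remaining factors in the integrands are bounded. The same holds for the derivatives in $x_j'$. Therefore $V_j(x',s_n)\to V_j^S(x')$ and $\partial_jV_j(x',s_n)\to\partial_jV_j^S(x')$ for all $j\in S$.
\end{proof}

\begin{theorem}[Universal stability for the product Cauchy kernel]\label{thm:product}
Let $\kappa(z)=\prod_jk_\tau(z_j)$ and $H_d=\sum_{n=1}^d1/n$.
\begin{enumerate}[label=(\roman*)]
\item For all $p,q\in\PP_1(\R^d)$,
\[
\KL(u_p\|u_q)\le\frac1{2\tau^2}\min\Bigl\{H_d\norm V_\infty^2,\ \sum_{j=1}^d\norm{V_j}_\infty^2\Bigr\}.
\]
\item For every $p\in\PP(\R^d)$ and every product measure $q\in\PP(\R^d)$,
\[
\KL(u_p\|u_q)\le\frac1{2\tau^2}\int u_p\norm V^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K_S=\KL(u_{p^S}\|u_{q^S})$, with $K_\varnothing=0$. For $j\in S$, the chain rule reads $K_S=K_{S\setminus\{j\}}+K_{S,j}$, where by \eqref{eq:fiber} and Theorem~\ref{thm:identity}
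\begin{equation}\label{eq:conditional}
K_{S,j}:=\int u_{p^{S\setminus\{j\}}}(x')\KL(u_{p_{x'}}\|u_{q_{x'}})\,dx'
\le\frac1{2\tau^2}\int u_{p^S}\,(V_j^S)^2 .
\end{equation}
Take $S=\{1,\dots,j\}$, apply Lemma~\ref{lem:marginal}, and sum over $j$. This gives the second bound in (i). Averaging the chain rule over $j\in S$ gives instead
\[
K_S\le\max_{j\in S}K_{S\setminus\{j\}}+\frac{\norm V_\infty^2}{2\tau^2|S|},
\]
and the first bound follows by induction on $|S|$. In (ii), $u_q$ is a product density, so (F3) gives $K_S\le\sum_jK_{S,j}$ for $S=\{1,\dots,d\}$. Now use \eqref{eq:conditional}.
\end{proof}

\begin{remark}[The choice of norm]
Some observation of the field on an unbounded set is needed, because the proof of \cite[Counterexample~4.1]{lc} applies to this kernel as well. Moreover, (ii) does not extend to all $q$ when $d\ge3$. Take $\tau=1$, $z=(R,\dots,R)$, $p=\delta_0$ and $q=\frac12(\delta_0+\delta_z)$. Then $u_p\norm V^2\le dR^2\sqrt{\kappa\,\kappa(\cdot-z)}$, whose integral is $O(R^{2-d}\log^dR)$, while $\norm{u_p-u_q}_{L^1}\to1$ as $R\to\infty$.
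\end{remark}

\subsection{Stability for the Linnik kernels}\label{sec:linnik}

The Cauchy multiplier arises from the Gaussian one by replacing $\xi^2$ with $|\xi|$. The same change in the Mat\'ern multiplier gives the generalized Linnik densities \cite{devroye}
\[
\ell_\beta(z):=\frac1{\Gamma(\beta)}\int_0^\infty k_t(z)\,t^{\beta-1}e^{-t}\,dt,
\qquad
\widehat{\ell_\beta}(\xi)=(1+|\xi|)^{-\beta}.
\]
We use unit bandwidth, since other bandwidths follow by scaling. In this subsection $\beta>2$, and constants depend only on $\beta$. The role of the companion kernel of \cite{lc} is played by $\ell_{\beta+1}$.

\begin{lemma}[Companion identities for the Linnik kernel]\label{lem:linnik}
The kernel $\kappa=\ell_\beta$ satisfies the hypotheses of Lemma~\ref{lem:marginal}, and
\begin{equation}\label{eq:linnik-bounds}
\ell_\beta\le2\ell_{\beta+1},\qquad |\ell_\beta'|\le\frac{\ell_\beta}{\beta-2}.
\end{equation}
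For a finite real measure $r$, put $\Psi_r=\ell_{\beta+1}*r$. Then $G_{\Psi_r}$ extends continuously to $\R$, where
\begin{equation}\label{eq:linnik-companion}
G_{\Psi_r}=\frac{w_r}\beta+i\Psi_r,\qquad w_r'=\beta(\Psi_r-u_r).
\end{equation}
If $|r|(\R)\le1$, then also
\begin{equation}\label{eq:interpolation}
\norm{u_r'}_{L^1}\le C\norm{u_r}_{L^1}^{1-1/\beta}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(zk_t)'=-t\,\partial_tk_t$. For $\gamma>1$ and $z\ne0$, integration by parts in $t$ therefore gives
\[
(z\ell_\gamma)'=\gamma(\ell_\gamma-\ell_{\gamma+1}).
\]
Since $z\ell_\gamma'\le0$, it follows that $(\gamma-1)\ell_\gamma\le\gamma\ell_{\gamma+1}$. The bound $|k_t'|\le k_t/t$ shows that $\ell_\beta\in C^1$ and $|\ell_\beta'|\le\ell_{\beta-1}/(\beta-1)$. These facts give \eqref{eq:linnik-bounds} and the formula for $w_r'$. Together with $z^2\ell_\beta(z)\to\beta/\pi$, they also give the hypotheses of Lemma~\ref{lem:marginal}.

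Next, (F1) gives
\[
G_{\Psi_r}(\zeta)=\frac1{\Gamma(\beta+1)}\int_0^\infty G_r(\zeta+it)\,t^\beta e^{-t}\,dt .
\]
As $|G_r(\zeta+it)|\le|r|(\R)/(\pi t)$, this is continuous up to $\R$. Its real part there is $w_r/\beta$, because $t\re G_r(x+it)=\int(y-x)k_t(x-y)\,r(dy)$.

For \eqref{eq:interpolation}, take $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For $T\ge1$, write
\[
\widehat{u_r'}(\xi)=i\xi\chi(\xi/T)\,\widehat{u_r}(\xi)
+\sum_{\Lambda\in\{T,2T,4T,\dots\}}\Lambda^{1-\beta}a_\Lambda(\xi/\Lambda)\,\widehat r(\xi),
\]
where $a_\Lambda(s)=is\,[\chi(s/2)-\chi(s)]\,(\Lambda^{-1}+|s|)^{-\beta}$. These functions are supported in $\{1\le|s|\le4\}$ and bounded in $C^2$, so their inverse Fourier transforms are bounded in $L^1$. Hence $\norm{u_r'}_{L^1}\le C(T\norm{u_r}_{L^1}+T^{1-\beta})$. If $u_r\ne0$, choose $T=\norm{u_r}_{L^1}^{-1/\beta}\ge1$.
\end{proof}

The first identity in \eqref{eq:linnik-companion} lets us apply Lemma~\ref{lem:conjugate} to the companion potentials. The second transfers the result to $u_p$ and $u_q$.

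\begin{theorem}[Universal stability for the product Linnik kernel]\label{thm:linnik}
Let $\beta>2$ and $\kappa(z)=\prod_j\ell_\beta(z_j)$. There is a constant $C_\beta$ such that, for all $d$ and all $p,q\in\PP_1(\R^d)$,
\begin{align}
\norm{u_p-u_q}_{L^1}&\le C_\beta\sum_{j=1}^d\bigl(\norm{V_j}_\infty+\norm{\partial_jV_j}_\infty\bigr),\label{eq:linnik-lip}\\
\norm{u_p-u_q}_{L^1}&\le C_\beta\sum_{j=1}^d\norm{V_j}_\infty^{\beta/(\beta+1)}.\label{eq:linnik-holder}
\end{align}
For $d=1$, no moment assumption is needed, and the norms on the right of \eqref{eq:linnik-lip} may be taken in $L^2(u_p+u_q)$.
\end{theorem}

\begin{proof}
First let $d=1$. Put $m=\frac12(p+q)$, $\mu=\frac12(p-q)$, $u=u_m$, $\Psi=\Psi_m$, and
\[
h:=\frac{u_\mu}u,\qquad \sigma:=\frac{\Psi_\mu}\Psi,\qquad
J:=w_\mu-hw_m=\frac12(1-h^2)\,uV .
\]
The last equality uses $u_p=(1+h)u$ and $u_q=(1-h)u$. We have $|h|,|\sigma|\le1$, and \eqref{eq:linnik-bounds} gives $u\le2\Psi$, $|u'|\le Cu$ and $|h'|\le C$. We may assume that $V\in L^2(u)$. Set
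\[
A:=\int h^2u,\qquad B:=\int\sigma^2\Psi,\qquad E:=\int(h-\sigma)^2\Psi .
\]
By \eqref{eq:linnik-companion}, $J'=\beta(\sigma-h)\Psi-h'w_m$, and so
\[
\Bigl(hJ+\frac12h^2w_m\Bigr)'=h'J+\frac\beta2\bigl[\sigma^2\Psi-(h-\sigma)^2\Psi-h^2u\bigr].
\]
The functions $w_m$ and $w_\mu$ vanish at infinity. Integration therefore gives
\begin{equation}\label{eq:energy}
A=B-E+\frac2\beta\int h'J .
\end{equation}

Apply Lemma~\ref{lem:conjugate} to the density $\Psi$ and the function $\sigma$. Here
\[
Z=\frac{w_\mu-\sigma w_m}\beta=(h-\sigma)\frac{w_m}\beta+\frac{J}{\beta\Psi}\,\Psi,
\qquad |G_\Psi|^2=\frac{w_m^2}{\beta^2}+\Psi^2 .
\]
By Cauchy--Schwarz, $Z^2/|G_\Psi|^2\le(h-\sigma)^2+J^2/(\beta\Psi)^2$. Hence \eqref{eq:conjugate} gives $B\le E+\beta^{-2}\int J^2/\Psi$. The term $E$ cancels in \eqref{eq:energy}, and we obtain
\begin{equation}\label{eq:master}
A\le\frac1\beta\int(1-h^2)h'\,uV+\int uV^2 .
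\end{equation}
Put $\delta=\frac12\norm{u_p-u_q}_{L^1}=\int|h|u$. Then $\delta\le1$ and $\delta^2\le A$.

If $V'\in L^2(u)$, then $uV\in W^{1,1}(\R)$, and the first integral in \eqref{eq:master} equals $-\int(h-h^3/3)(uV)'$. With $N=\norm V_{L^2(u)}+\norm{V'}_{L^2(u)}$, we get $A\le C\sqrt A\,N+N^2$. Thus $\delta\le CN$, which proves \eqref{eq:linnik-lip} in its $L^2$ form.

Now let $\eps=\norm V_\infty$. Since $|h'|u\le|u_\mu'|+|h||u'|$, inequality \eqref{eq:interpolation} gives $\int|h'|u\le C\delta^{1-1/\beta}$. Then \eqref{eq:master} yields $\delta^2\le C\eps\delta^{1-1/\beta}+\eps^2$. As $\delta\le1$, this implies $\delta\le C\eps^{\beta/(\beta+1)}$.

For general $d$, take $S=\{1,\dots,j\}$. By \eqref{eq:fiber},
\[
\norm{u_{p^S}-u_{q^S}}_{L^1}\le\norm{u_{p^{S\setminus\{j\}}}-u_{q^{S\setminus\{j\}}}}_{L^1}
+\sup_{x'}\norm{u_{p_{x'}}-u_{q_{x'}}}_{L^1}.
\]
Bound the last term by the case $d=1$ and Lemma~\ref{lem:marginal}, and sum over $j$.
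\end{proof}

\subsection{Adding the deconvolution stage}\label{sec:two}

\begin{corollary}[Stability without tightness]\label{cor:two}
Let $p,q\in\PP_1(\R^d)$ and $\xi\in\R^d$. For the product Cauchy and product Linnik kernels, respectively,
\begin{align*}
|\widehat p(\xi)-\widehat q(\xi)|&\le\frac{\sqrt{H_d}}\tau\,e^{\tau\sum_i|\xi_i|}\,\norm V_\infty,\\
|\widehat p(\xi)-\widehat q(\xi)|&\le C_\beta\prod_{i=1}^d(1+|\xi_i|)^\beta\,\sum_{j=1}^d\norm{V_j}_\infty^{\beta/(\beta+1)}.
\end{align*}
For either kernel, if $q_n\in\PP_1(\R^d)$ and $\norm{V_{p,q_n}}_\infty\to0$, then $q_n$ converges weakly to $p$.
\end{corollary}

\begin{proof}
Combine $\widehat\kappa\,|\widehat p-\widehat q|\le\norm{u_p-u_q}_{L^1}$ with Theorem~\ref{thm:product} and Pinsker's inequality, or with Theorem~\ref{thm:linnik}. The last claim follows from L\'evy's continuity theorem.
\end{proof}

\section{Sharpness}

Sections~\ref{sec:escape} and~\ref{sec:amp} answer (Q2) and (Q3). They assume neither symmetry nor positive definiteness of the kernel. Section~\ref{sec:exponents} returns to the Cauchy and Linnik kernels.

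\subsection{Mass escape under uniform convergence of the field}\label{sec:escape}

In \cite[Counterexample~4.1]{lc}, the field tends to zero on compact sets. That example leaves room for a universal bound in a global norm. The next theorem excludes such a bound in the uniform norm, with any number of derivatives.

\begin{theorem}[No universal bound under a finite first moment]\label{thm:escape}
Let $\kappa$ be a kernel with $\int\norm z\kappa(z)\,dz<\infty$. There are $p,q_1,q_2,\ldots\in\PP(\R^d)$ such that
\[
\norm{\partial^\alpha V_{p,q_n}}_\infty\longrightarrow0\quad\text{for every multi-index }\alpha,
\qquad
\norm{u_p-u_{q_n}}_{L^1}\longrightarrow2 .
\]
If $\kappa$ has a finite second moment, these measures can be chosen in $\PP_1(\R^d)$.
\end{theorem}

\begin{proof}
Put $\bar z=\int z\kappa(z)\,dz$ and
\[
\mathcal N_\eps:=\{r\in\PP(\R^d):\norm{w_r+\bar zu_r}\le\eps u_r\text{ on }\R^d\}.
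\]
This class is closed under translations and mixtures, hence under convolution with probability measures.

We first show that it is nonempty. Let $K(z)=\norm{z-\bar z}\kappa(z)$ and $0<\delta<1$. Choose $L$ such that $K_L:=K\mathbf 1_{\{\norm z>L\}}$ has integral at most $\delta^2$, and set
\[
\rho:=\sum_{n\ge0}\delta^{-n}K_L^{*n}*e^{-\norm{\cdot}/R}.
\]
The series converges in $L^1\cap L^\infty$. It satisfies $K_L*\rho\le\delta\rho$, and $\log\rho$ is $1/R$-Lipschitz. For large $R$, we therefore have $u_\rho\ge\rho/2$ and
\begin{align*}
\norm{w_\rho(x)+\bar zu_\rho(x)}
&=\Bigl\lVert\int(\bar z-z)\kappa(z)\,[\rho(x-z)-\rho(x)]\,dz\Bigr\rVert\\
&\le\bigl[(e^{L/R}-1)\norm K_{L^1}+\delta+\delta^2\bigr]\rho(x)\le3\delta\rho(x).
\end{align*}
After normalization, $\rho\in\mathcal N_{6\delta}$. Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+\norm x^2})$. For each $n$, let $\rho_n\in\mathcal N_{1/n}$ be the convolution of $\varphi$ with such a density $\rho$.

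We next build a target whose mean shift tends to $-\bar z$ at infinity. Put $r_1=\rho_1$. Given $r_n$, choose a continuous function $\omega\ge1$ that tends to infinity at infinity and satisfies $\omega u_{r_n}\in L^1$. Let $\nu$ be the probability density proportional to $\omega u_{r_n}$, and put $r_{n+1}=\rho_{n+1}*\nu\in\mathcal N_{1/(n+1)}$. The factor $\varphi$ makes $\log u_{r_n}$ Lipschitz, so
\[
u_{r_{n+1}}(x)\ge\int_{\norm z\le1}u_{\rho_{n+1}}(z)\,\nu(x-z)\,dz
\ge c_n\,u_{r_n}(x)\inf_{\norm{y-x}\le1}\omega(y).
\]
Thus $u_{r_n}/u_{r_{n+1}}\to0$ at infinity. Let $p=\sum_n\gamma_nr_n$, with positive weights of sum one. Then
\[
\norm{b_p+\bar z}\le\sum_n\frac1n\,\frac{\gamma_nu_{r_n}}{u_p}\le1 .
\]
The quotients $\gamma_nu_{r_n}/u_p$ sum to one, and each tends to zero at infinity. Hence $b_p+\bar z\to0$ at infinity.

Now put $q_n=n^{-1}p+(1-n^{-1})\rho_n(\cdot-z_n)$. We have
\[
V_{p,q_n}=\lambda_n\bigl(b_p-b_{\rho_n}(\cdot-z_n)\bigr),
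\qquad
\lambda_n:=\frac{(1-n^{-1})\,u_{\rho_n}(\cdot-z_n)}{u_{q_n}}\in[0,1].
\]
Take $\norm{z_n}$ so large that $\lambda_n\le1/n$ on $\{\norm x\le n\}$ and $\norm{u_p-u_{\rho_n}(\cdot-z_n)}_{L^1}\ge2-1/n$. Then $\norm{u_p-u_{q_n}}_{L^1}\to2$ and
\[
\norm{V_{p,q_n}}_\infty\le\frac2n+\sup_{\norm x\ge n}\norm{b_p(x)+\bar z}\longrightarrow0 .
\]

Each of $p$ and $q_n$ has the form $\varphi*r$ with $r\in\mathcal N_1$. Since $|\partial^\alpha\varphi|\le C_\alpha\varphi$, every derivative of $u_{\varphi*r}$ and $w_{\varphi*r}$ is bounded by a multiple of $u_{\varphi*r}$ that does not depend on $r$. So each derivative of $V_{p,q_n}$ is bounded uniformly in $n$. Landau's inequality $\norm{\partial_jf}_\infty^2\le C\norm f_\infty\norm{\partial_j^2f}_\infty$ and induction show that each derivative tends to zero uniformly.

Finally, suppose that $\kappa$ has a finite second moment. Then $\int\norm xK_L^{*n}\le Cn\delta^{2n-2}$, so $\rho$ has a finite first moment. Choose each $\omega$ with $(1+\norm x)\omega u_{r_n}\in L^1$, and let $\gamma_n$ decrease fast enough. Then all the measures lie in $\PP_1(\R^d)$.
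\end{proof}

\subsection{Necessity of exponential amplification}\label{sec:amp}

For measures concentrated near the origin, the field responds to a perturbation $g$ essentially through $y\,g(dy)$. Multiplication by $y$ lowers the order of a finite difference by one. A linear stability bound can therefore be iterated to control finite differences of the kernel of every order.

\begin{theorem}[Lower bound on the amplification]\label{thm:amplification}
Let $\kappa$ be a kernel, $\tau>0$, and $B\subset\R^d$ an open ball. Suppose that one of the inequalities
\[
\text{\rm(a)}\quad\KL(u_p\|u_q)\le\frac1{2\tau^2}\int u_p\norm V^2,
\qquad
\text{\rm(b)}\quad\norm{u_p-u_q}_{L^1}\le\frac1\tau\int u_p\norm V
\]
holds whenever $p$ and $q$ are finitely supported in $B$ and $q$ is a product measure. Then, for $\tau\norm\xi\ge1$,
\begin{equation}\label{eq:decay}
|\widehat\kappa(\xi)|\le\inf_{n\ge1}\frac{n!}{(\tau\norm\xi)^n}\le e^2\sqrt{\tau\norm\xi}\;e^{-\tau\norm\xi}.
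\end{equation}
\end{theorem}

\begin{proof}
By translation invariance, assume that $B$ is centered at zero. Fix $n\ge1$ and put $v=s\xi/\norm\xi$, where $s>0$ is so small that $ns$ is less than both $\tau$ and the radius of $B$. Let $q$ be a product measure whose support is the grid $Q=\prod_j\{0,v_j,\dots,nv_j\}$. The point $a(x):=x+b_q(x)$ lies in the convex hull of $Q$, which has diameter $ns$. Define
\[
N(f):=\Bigl(\int\frac{\norm f^2}{u_q}\Bigr)^{1/2}\ \text{ in case (a)},
\qquad
N(f):=\int\norm f\ \text{ in case (b)}.
\]
In both cases $\norm f_{L^1}\le N(f)$.

Let $g$ be a real measure on $Q$ with total mass zero. For small $\eps>0$, $p=q+\eps g$ is a probability measure, and
\[
u_pV=\eps Y_g,\qquad Y_g(x):=\int(y-a(x))\,\kappa(x-y)\,g(dy).
\]
The ratios $u_g/u_q$ and $Y_g/u_q$ are bounded. Divide (a) by $\eps^2$ and let $\eps\to0$, or divide (b) by $\eps$. Either way,
\begin{equation}\label{eq:linearized}
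\tau N(u_g)\le N(Y_g).
\end{equation}

For $0\le m\le n$, consider
\[
g_m:=\sum_{l=0}^n(-1)^{n-l}\binom nl\,l(l-1)\cdots(l-m+1)\,\delta_{lv},
\]
where the empty product is one. For $m<n$, this measure has total mass zero and satisfies $(y-mv)\,g_m(dy)=v\,g_{m+1}(dy)$. Therefore $Y_{g_m}=v\,u_{g_{m+1}}+(mv-a)\,u_{g_m}$, and \eqref{eq:linearized} gives
\[
(\tau-ns)\,N(u_{g_m})\le s\,N(u_{g_{m+1}}).
\]
Moreover $g_n=n!\,\delta_{nv}$, so $N(u_{g_n})\le n!\,q(\{nv\})^{-1/2}$. We iterate over $m$, and then let $q(\{nv\})\to1$ among product measures with support $Q$. This gives
\[
|\widehat\kappa(\xi)|\,\bigl|e^{-is\norm\xi}-1\bigr|^n=|\widehat{u_{g_0}}(\xi)|\le\norm{u_{g_0}}_{L^1}\le n!\Bigl(\frac s{\tau-ns}\Bigr)^n .
\]
Letting $s\to0$ proves the first bound in \eqref{eq:decay}. For the second, take $n=\lfloor\tau\norm\xi\rfloor$ and use $n!\le e\,n^{n+1/2}e^{-n}$.
\end{proof}

\begin{remark}[Extremality of the Cauchy kernel]
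By Theorem~\ref{thm:product}(ii), the product Cauchy kernel satisfies (a). Its multiplier equals $e^{-\tau\norm\xi}$ on the coordinate axes, and everywhere when $d=1$. Hence the exponential rate in \eqref{eq:decay} is optimal in every dimension. It also follows that the constant $1/(2\tau^2)$ in Theorems~\ref{thm:identity} and~\ref{thm:product}(ii) cannot be lowered, since a smaller constant would force faster decay.

Inequality (b) has the form of the Gaussian bound \cite[Corollary~4.7]{lc} without its tail term. No kernel with polynomial amplification satisfies it, whatever the constant and however small the ball.
\end{remark}

\subsection{Sharp dimension factor and H\"older exponent}\label{sec:exponents}

The factor $H_d$ came from summing over marginals of all sizes. This loss is real: a discrepancy can be spread over about $\log d$ scales of a latent parameter, of which the field at a given point responds essentially to one.

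\begin{proposition}[The logarithm is necessary]\label{prop:logd}
Let $\kappa(z)=\prod_jk_\tau(z_j)$. There is an absolute constant $c>0$ such that, for every $d$, some distinct $p,q\in\PP_1(\R^d)$ have a bounded field and satisfy
\[
\KL(u_p\|u_q)\ge\frac{cH_d}{\tau^2}\,\norm V_\infty^2 .
\]
\end{proposition}

For the Linnik kernel, the extremal examples oscillate on an interval where the mean shift of the target vanishes.

\begin{proposition}[The H\"older exponent is optimal]\label{prop:holder}
Let $\beta>2$ and $\kappa(z)=\prod_j\ell_\beta(z_j)$. There are $p\in\PP_1(\R^d)$ and measures $q_T\in\PP_1(\R^d)$ such that, for all large $T$,
\[
\norm{u_p-u_{q_T}}_{L^1}\ge cT^{-\beta},\qquad\norm{V_{p,q_T}}_\infty\le CT^{-\beta-1}.
\]
In particular, the exponent in \eqref{eq:linnik-holder} cannot be raised, and the derivative in \eqref{eq:linnik-lip} cannot be omitted.
\end{proposition}

Both propositions are proved in Appendix~\ref{app}.

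\section{Conclusion}

The box, the tail term and the density bounds in the stability theory of \cite{lc} can all be removed by a change of kernel, provided that the field is measured globally. The reason is that the Cauchy mean shift encodes the argument of a holomorphic function whose imaginary part is the smoothed density. The Linnik kernels inherit this structure through their companion potentials.

The lower bounds identify the cost. A universal bound requires a kernel with an infinite first moment. A tail-free linear bound by integrated field values requires exponential amplification. The trade-off between derivative information and amplification found in \cite{lc} thus persists for all kernels, and for the entropy inequality its extreme point is the Cauchy kernel.

These results concern population fields, in norms stronger than or different from the training loss $\int\norm V^2dq$, and they do not address the training dynamics. We do not know whether a radial kernel admits a universal bound for $d\ge2$, whether the finite means in Theorem~\ref{thm:product}(i) are needed, or whether Theorem~\ref{thm:amplification} has an analogue for the uniform norm when the bound is assumed for all measures.

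\appendix
\section{Complete proofs for the extremal examples}\label{app}

\subsection{Proof of the dimension lower bound}

The proof has two parts. We construct a perturbation on the line whose field is pointwise almost dominated by its relative change of density. We then mix product measures against a lacunary series. We use two standard facts about a continuous log-concave probability density $f$ on a compact interval. If $-(\log f)''\ge a>0$, its variance is at most $1/a$ \cite{bl}. If $\theta_*$ is a mode, then $f(\theta_*)\int|\theta-\theta_*|f\le1$. The latter follows by comparing $f$, on each side of $\theta_*$, with the exponential function of the same height and mass.

\begin{proof}[Proof of Proposition~\ref{prop:logd}]
By scaling, take $\tau=1$. For $d$ in a bounded range, two Dirac masses at distance one along an axis suffice. So let $d$ be large, and put $R=d^{2/3}$. All constants below are absolute.

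On the line, set
\[
r(y):=\frac2{\pi R}\Bigl(1+\frac{y^2}{R^2}\Bigr)^{-2},\qquad
\Phi(\zeta):=(1-i\zeta)^{-3/4}\Bigl(1-\frac{i\zeta}R\Bigr)^{-8},\qquad
g(y):=\frac{c_0}R\re\Phi(y),
\]
where $c_0$ is so small that $|g|\le r/2$. The function $\Phi$ is holomorphic near the closed upper half-plane and is $O(|\zeta|^{-2})$ there. Cauchy's theorem gives $\int g=0$ and $G_g=ic_0\Phi/R$. For the kernel $k_1$, put
\[
h:=\frac{u_g}{u_r}\in\Bigl[-\frac12,\frac12\Bigr],\qquad
v:=\frac{w_g-hw_r}{u_r},\qquad I:=\int h^2u_r .
\]
Since $\log r$ is $2$-Lipschitz, $u_r\ge cr$. By \eqref{eq:G}, $u_r$ and $|w_r|$ are at most $|G_r(x+i)|\le\pi^{-1}\int_0^\infty|\widehat r|\le C/R$. Also by \eqref{eq:G}, $w_g+iu_g=ic_0\Phi(x+i)/R$. Hence
\[
|v(x)|\le C(1+|x|/R)^8\,|\Phi(x+i)|\le C(1+|x|)^{-3/4}.
\]
For $|x|\le R/100$ we have $|\arg\Phi(x+i)|\le3\pi/8+0.08<\pi/2$, so $h(x)\ge c(1+|x|)^{-3/4}$. Since $R^{-3/4}=d^{-1/2}$, we conclude that
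\begin{equation}\label{eq:gadget}
|v|\le C\bigl(|h|+d^{-1/2}\bigr)\ \text{ on }\R,\qquad I\ge c/R .
\end{equation}

Let $M=\lfloor\frac16\log_2d\rfloor$, $\eps=1/(2M)$ and $F(\theta)=\sum_{m=1}^M\cos(2\pi2^m\theta)$. Define
\[
q:=\int_0^1(r+\theta g)^{\otimes d}\,d\theta,\qquad
p:=\int_0^1(1+\eps F(\theta))\,(r+\theta g)^{\otimes d}\,d\theta .
\]
Both lie in $\PP_1(\R^d)$. For $x\in\R^d$, let $f_x$ be the probability density on $[0,1]$ proportional to $\prod_j(1+\theta h(x_j))$. It is the posterior density of $\theta$ in the model $q$. Write $\E_x$, $\Var_x$ and $\Cov_x$ for its moments, and $s_x^2=\Var_x\theta$. Since $-(\log f_x)''\ge\frac49\sum_jh(x_j)^2$,
\begin{equation}\label{eq:posterior}
s_x\le1,\qquad s_x^2\sum_jh(x_j)^2\le\frac94 .
\end{equation}
Put $\psi_j(\theta)=\theta/(1+\theta h(x_j))$, so that $|\psi_j'|\le4$ and $b_{r+\theta g}(x_j)=b_r(x_j)+v(x_j)\psi_j(\theta)$. Then
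\begin{equation}\label{eq:cov}
\frac{u_p(x)}{u_q(x)}=1+\eps\,\E_xF\in\Bigl[\frac12,\frac32\Bigr],
\qquad
V_j(x)=\frac{\eps\,v(x_j)\Cov_x(\psi_j,F)}{1+\eps\,\E_xF}.
\end{equation}

To bound the covariance, let $\phi=(\psi_j-\E_x\psi_j)f_x$, extended by zero to $\R$. It has integral zero, so
\[
|\widehat\phi(\xi)|\le|\xi|\int|\theta-\E_x\theta|\,|\phi|\le4|\xi|s_x^2 .
\]
Let $\theta_*$ be a mode of $f_x$. Counting the jumps at the endpoints, unimodality gives $\int|df_x|=2f_x(\theta_*)$ and $\int|\theta-\theta_*|\,|df_x|=1$. Also $|\psi_j-\E_x\psi_j|\le4|\theta-\theta_*|+4\E_x|\theta-\theta_*|$. The total variation of $\phi$ is therefore at most $4+4+8$, and $|\widehat\phi(\xi)|\le16/|\xi|$. Consequently
\[
|\Cov_x(\psi_j,F)|\le C\sum_{m\ge1}\min\{2^ms_x^2,2^{-m}\}\le Cs_x .
\]
With \eqref{eq:gadget}, \eqref{eq:posterior} and \eqref{eq:cov}, this gives, at every $x$,
\[
\norm{V(x)}^2\le C\eps^2s_x^2\Bigl(1+\sum_jh(x_j)^2\Bigr)\le C\eps^2 .
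\]

It remains to bound the entropy from below. Let $\theta$ be uniform on $[0,1]$ and, given $\theta$, let $X_1,\dots,X_d$ be independent with density $(1+\theta h)u_r$. Then $X\sim u_q$. The estimator $(dI)^{-1}\sum_jh(X_j)$ is unbiased for $\theta$ and has variance at most $3/(2dI)$ given $\theta$. The posterior mean minimizes the mean squared error, so $\E s_X^2\le Cd^{-1/3}$. Since $|F'|\le C2^M\le Cd^{1/6}$, we get $\E\Var_XF\le C$. Finally, $t\log t-t+1\ge(t-1)^2/3$ on $[\frac12,\frac32]$, so
\[
\KL(u_p\|u_q)\ge\frac{\eps^2}3\,\E(\E_XF)^2=\frac{\eps^2}3\Bigl(\frac M2-\E\Var_XF\Bigr)\ge c\,\eps^2\log d .\qedhere
\]
\end{proof}

\subsection{Proof of the optimality of the H\"older exponent}

We first correct a wide density so that its mean shift vanishes exactly on $[-1,1]$. We then add an oscillation inside that interval.

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
Taking products with $\delta_0$ reduces the claim to $d=1$. The Fourier transform of $z\ell_\beta\in L^2$ is $i\,\widehat{\ell_\beta}{}'$, so
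\begin{equation}\label{eq:multiplier}
\widehat{w_r}(\xi)=i\beta\operatorname{sgn}(\xi)(1+|\xi|)^{-\beta-1}\,\widehat r(\xi).
\end{equation}
For $R\ge1$, let $r(x)=(2R)^{-1}(1+x^2/R^2)^{-3/2}$. By \eqref{eq:multiplier} and scaling, $\norm{w_r^{(n)}}_\infty\le C_nR^{-1-n}$. By symmetry, $w_r(0)=0$. Thus $w_r$ and each of its derivatives are $O(R^{-2})$ on $[-2,2]$.

Let $W'''=-w_r$ with $W(0)=W'(0)=W''(0)=0$. Take a real $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and define the real function $g$ by
\[
\widehat g(\xi):=-\beta^{-1}|\xi|^3(1+|\xi|)^{\beta+1}\,\widehat{\chi W}(\xi).
\]
The $W^{3,1}$ norm of $\widehat g$ is $O(R^{-2})$, so $|g(x)|\le CR^{-2}(1+|x|)^{-3}$. Moreover $\int g=0$, and $w_g=(\chi W)'''$ by \eqref{eq:multiplier}. Fix $R$ so large that $|g|\le r/2$. Then $p:=r+g$ is a positive density with a finite first moment, and $w_p=0$ on $[-1,1]$.

Choose a real $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int\psi=1$, and an integer $N\ge\beta+1$. For $T\ge1$, put
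\[
g_T:=c_0T^{-N}\bigl(\psi(x)\cos Tx\bigr)^{(N)},\qquad q_T:=p+g_T,
\]
where $c_0>0$ is independent of $T$ and so small that $|g_T|\le p/2$. Since $|\widehat{g_T}(T)|\to c_0/2$, for large $T$ we have
\[
\norm{u_p-u_{q_T}}_{L^1}\ge(1+T)^{-\beta}\,|\widehat{g_T}(T)|\ge cT^{-\beta}.
\]

The field is $V_{p,q_T}=(b_pu_{g_T}-w_{g_T})/u_{q_T}$, and $u_{q_T}\ge u_p/2\ge c(1+x^2)^{-1}$. For either sign,
\[
(1+|\xi|)^{-\beta-1}(|\xi|/T)^N\le T^{-\beta-1}(1+|\xi\pm T|)^N .
\]
Together with \eqref{eq:multiplier} and the rapid decay of $\widehat\psi$, this gives $\norm{w_{g_T}}_\infty\le CT^{-\beta-1}$. As $b_p=0$ on $[-1,1]$, the field is $O(T^{-\beta-1})$ there.

For $|x|>1$, we move the $N$ derivatives onto the kernel. The formula $k_t(z)=t/[\pi(z+it)(z-it)]$ gives $|\ell_\beta^{(n)}(z)|\le C_n|z|^{-n-2}$ for $z\ne0$. Hence $|u_{g_T}(x)|+|w_{g_T}(x)|\le CT^{-N}|x|^{-N-1}$. Since $|b_p(x)|\le Cx^2$ and $N>3$,
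\[
|V_{p,q_T}(x)|\le CT^{-N}|x|^{3-N}\le CT^{-\beta-1}.\qedhere
\]
\end{proof}

\end{document}
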